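# Minimax Estimation and Testing of the Law of a Random Čech or Vietoris–Rips Filtration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a cloud of $N$ independent points from a density on the unit cube of $\mathbb R^D$, $D\ge2$, that is bounded by $\kappa>1$ and otherwise arbitrary. For fixed $N$, we show that the entire law of its Čech or Vietoris–Rips filtration, and hence of its persistence diagram, can be estimated in total variation at the parametric rate from $M$ observed points. We also determine the dependence on $N$. Put $m_N=\kappa^{2N/(D+1)}$. Up to powers of $\log M$, the minimax risk for the law of the filtration is $\min\{1,\sqrt{m_N/M}\}$, and the minimax separation rate for testing whether two populations differ only by a rigid motion is $\min\{1,m_N^{1/4}/\sqrt M\}$. Estimation and testing have sharp thresholds at $N=\frac{D+1}2\log_\kappa M$ and $N=(D+1)\log_\kappa M$. For binomial clouds of fixed size and Poisson clouds with mean size in a fixed range, we obtain tests of equal weighted persistence intensities with finite-sample level and parametric separation rate. The procedures use the points and not only the diagrams. The lower bounds in $N$ concern the filtration, or the diagram with its zero-length pairs retained.

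## 1 Introduction

Suppose that we repeatedly observe point clouds from two populations. How much of their random topology can be learned and compared? The law of a persistence diagram lives on a space whose dimension grows with the size of the cloud. Inference therefore usually targets a first-order summary, the persistence intensity, and assumes that it is smooth.

Han, Kim and Kim (2026) test equality of intensities from $n$ diagrams per group. Their test has asymptotic level and separation rate $n^{-\bar s/(2\bar s+1)}$ under Sobolev smoothness $\bar s$. They prove optimality by realizing any density as an intensity, using strongly dependent points on a circle. The examples that motivate their assumptions, however, are binomial and Poisson clouds, about which this construction says nothing.

We study these two models when the points are available. For bounded densities and a fixed cloud size, neither the first-order summary nor the smoothness assumption is needed. The sampling density cannot be estimated uniformly consistently in total variation, yet the law of every isometry-invariant statistic of the cloud can be estimated at the parametric rate.

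### 1.1 Related work

**Persistence intensities.** Existence and estimation are studied by Divol and Chazal (2020) and Wu, Kim and Rinaldo (2024), and regression by Pegoraro and Beraha (2026). Their rates for the intensity require smoothness. Bagchi et al. (2026) test equality of mean embeddings of diagrams.

**Laws of diagrams and distance matrices.** Blumberg et al. (2014) and Gómez and Mémoli (2024) use the law of the diagram of $N$ random points as an invariant. Bleher et al. (2026) and Xu and Wu (2026) bound the Wasserstein error of the empirical law of $n$ distance matrices. Their results cover general metric spaces. In our model they give a rate of about $n^{-1/(ND)}$ in $W_1$, while we obtain $n^{-1/2}$ in total variation. Brécheteau (2019) tests isomorphism of metric measure spaces through a one-dimensional signature.

**Functions of several observations.** Frees (1994) and Giné and Mason (2007) estimate the density of a given function of several observations at the root-$n$ rate, under regularity conditions on that density. Our bounds hold simultaneously for all invariant functions.

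### 1.2 Our contributions

The first contribution is a minimax theory for the law of the filtration, sharp up to logarithms in both the sample size and the cloud size. This infinite-dimensional family behaves like a model with $m_N=\kappa^{2N/(D+1)}$ parameters, for estimation and for testing.

The second is a test of the null hypothesis of Han, Kim and Kim in binomial and Poisson models with bounded densities. It is valid at every sample size, has no bandwidth, and has the parametric separation rate. It covers Poisson clouds with the Čech filtration, for which their assumptions were left unverified.

### 1.3 Organization

Section 2 sets up the problem. Sections 3 and 4 treat estimation and testing. Section 5 states the analytic inequality that produces the exponent $2/(D+1)$. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Filtrations and diagrams

A simplex enters the Vietoris–Rips filtration at its diameter, and the Čech filtration at the radius of its smallest enclosing ball. Either filtered complex determines, and is determined by, the distance matrix of the cloud. We write $S_N(f)$ for the law of the distance matrix of $N$ independent points with density $f$, and call it the *law of the filtration*.

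The degree-$k$ persistence diagram is the multiset of birth–death pairs $(b,d)$, $b<d$, of $k$-dimensional classes. For $k\ge1$, its *intensity* is the density of its expectation measure. Total variation (TV) decreases under measurable maps. Upper bounds for $S_N(f)$ therefore pass to the joint law of the diagrams in all degrees, and to any other isometry-invariant statistic.

### 2.2 Assumptions

Fix $D\ge2$ and $\kappa>1$. Let $Q=[-\frac12,\frac12]^D$, and let $\mathcal F$ be the set of probability densities on $Q$ bounded by $\kappa$.

We observe $M$ independent points from $f\in\mathcal F$ and, for testing, $M$ independent points from $f'\in\mathcal F$. Observing $n$ binomial clouds of size $N$ is the case $M=nN$, but we allow any $M,N\ge2$.

Let $G$ be the group of isometries $gx=Rx+t$, $R\in O(D)$. It has dimension $\Gamma=D(D+1)/2$ and two-sided Haar measure $dg=dR\,dt$, where $dR$ is a probability measure. It acts on functions by $(gf)(x)=f(g^{-1}x)$.

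Unless stated otherwise, constants $c,C>0$ depend only on $D$, $\kappa$ and the error levels $\alpha,\beta>0$, where $\alpha+\beta<1$.

### 2.3 Minimax framework

The minimax risk is
$$R^\dagger(M,N)=\inf_{\hat S}\sup_{f\in\mathcal F}\mathbb E\,\mathrm{TV}(\hat S,S_N(f)).$$
The minimax separation rate $\rho^\dagger(M,N)$ is the infimum of those $\rho$ for which some test of
$$\mathrm H_0:\ f'=gf\text{ for some }g\in G\qquad\text{against}\qquad \mathrm H_1:\ \mathrm{TV}(S_N(f),S_N(f'))\ge\rho$$
has Type I error at most $\alpha$ and Type II error at most $\beta$, uniformly over $\mathcal F$. Both quantities are at most $1$ and nondecreasing in $N$.

## 3 Estimation of the law

**Theorem 3.1.** *For all $M,N\ge2$,*
$$c\min\Big\{\frac1N,\ N^{-2D}\sqrt{\frac{m_N}M}\Big\}\le R^\dagger(M,N)\le\min\Big\{CN^D(\log M)^2\sqrt{\frac{m_N}M},\ \frac{C^N}{\sqrt M}\Big\}.$$
*Each upper bound is attained by an estimator $S_N(\hat f)$ in which $\hat f\in\mathcal F$ does not depend on $N$.*

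For fixed $N$ the risk is thus exactly of order $M^{-1/2}$. When $N=O(\log M)$ the bounds match up to powers of $\log M$, and monotonicity in $N$ covers the remaining range.

The exponent has a heuristic explanation. A cloud carries at most $N\log\kappa$ nats of information about its own position. Spread over the $\Gamma$ dimensions of $G$, this locates it to resolution $\kappa^{-N/\Gamma}$. At that resolution the cube has $m_N$ cells.

**Remark 3.2 (Rotations are essential).** The theorem fails for $D=1$. Let $f_j=1+a\cos(2\pi jx)$ with $a$ small. Then $\mathbb E\cos(2\pi j|X_1-X_2|)$ equals $a^2/4$ under $f_j$ and $0$ under the uniform density. The mixture $J^{-1}\sum_{j\le J}f_j^{\otimes M}$ has $\chi^2$-divergence $((1+a^2/2)^M-1)/J$ from the uniform law, and this vanishes as $J\to\infty$. The same example, used in one coordinate, shows that $f$ itself has no uniformly consistent estimator in any dimension.

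## 4 Testing procedure

### 4.1 Equality up to a rigid motion

**Theorem 4.1.** *For all $M,N\ge2$,*
$$c\min\Big\{\frac1N,\ N^{-D}\frac{m_N^{1/4}}{\sqrt M}\Big\}\le\rho^\dagger(M,N)\le CN^D(\log M)^2\,\frac{m_N^{1/4}}{\sqrt M}.$$
*One test attains the upper bound for all $N$ simultaneously.*

**Theorem 4.2 (Sharp thresholds).** *Fix $\varepsilon>0$ and let $M\to\infty$.*

1. *If $N\le(1-\varepsilon)\frac{D+1}2\log_\kappa M$, then $R^\dagger\to0$. If $N\ge(1+\varepsilon)\frac{D+1}2\log_\kappa M$, then $R^\dagger\to1$.*
2. *If $N\le(1-\varepsilon)(D+1)\log_\kappa M$, then $\rho^\dagger\to0$. If $N\ge(1+\varepsilon)(D+1)\log_\kappa M$, then $\rho^\dagger\to1$.*

**Remark 4.3 (Diagrams).** If zero-length pairs are retained, the diagrams in degrees $0$ and $1$ list all interpoint distances. For $N\ge D+2$, this list determines the cloud up to isometry and relabeling, outside the zero set of a nonzero polynomial (Boutin and Kemper, 2004, Theorem 2.6). The points are exchangeable, so the three theorems also hold for the law of these augmented diagrams when $N\ge D+2$. For ordinary diagrams the upper bounds hold, but we do not prove that their dependence on $N$ is sharp.

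### 4.2 Equality of persistence intensities

Now each group consists of $n$ independent clouds, from one of two models.

- *Binomial:* the size $N$ is fixed and the parameter is $\eta=f\in\mathcal F$.
- *Poisson:* the intensity of the points is $\lambda f$ and the parameter is $\eta=(\lambda,f)\in[\lambda_-,\lambda_+]\times\mathcal F$, where $0<\lambda_-\le\lambda_+<\infty$.

Fix either filtration, a degree $k\ge1$, and a weight with $w(b,d)^2\le C_w(d-b)$. Diagrams are bounded, so this covers the weights $(d-b)^j$, $j\ge1$, and $\arctan(d-b)$. Let $p_\eta$ be the persistence intensity. Let $\delta(\eta,\eta')$ denote either $\|w(p_\eta-p_{\eta'})\|_2$ or the total variation distance between the diagram laws.

For a finite signed measure $\psi$ with Fourier transform $\hat\psi(\xi)=\int e^{-i\xi\cdot x}d\psi(x)$, put
$$\|\psi\|_*^2=\sup_{r\ge0}\int_{\mathbb S^{D-1}}|\hat\psi(r\omega)|^2d\omega,$$
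where $d\omega$ is the uniform probability measure. Let $P_M$ be the empirical measure of the $M$ pooled points of a group. With $C_0$ from Lemma B.3, define
$$\mathcal C=\Big\{\eta:\ \|f-P_M\|_*<\frac{C_0+\sqrt{2\log(4/\alpha)}}{\sqrt M},\quad\Big|\lambda-\frac Mn\Big|<\sqrt{\frac{4\lambda_+}{\alpha n}}\Big\}.$$
The first condition is dropped if $M=0$, and the second is dropped in the binomial model. Define $\mathcal C'$ from the other group. **Reject if $\inf_{\mathcal C\times\mathcal C'}\delta>0$**, where $\inf\emptyset=\infty$.

**Theorem 4.4.** *For every $n$, this test has level $\alpha$ for the hypothesis $\delta(\eta,\eta')=0$. Its Type II error is at most $\beta$ whenever $\delta(\eta,\eta')\ge C/\sqrt n$. Unless $\delta$ vanishes identically on the model, no level-$\alpha$ test has this guarantee at separation $c/\sqrt n$ for large $n$. Here $c,C$ also depend on $N$ or $\lambda_\pm$, and on the choice of $\delta$.*

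This is consistent with the lower bound of Han, Kim and Kim, which concerns a different class of clouds and tests based on diagrams.

## 5 Averages over rigid motions

Let $B$ be the closed ball of radius $5\sqrt D$ about the origin, and let $G_B=\{g:gB\cap B\ne\emptyset\}$. For a probability density $\pi$ on the compact set $G_B$, define the contraction
$$A_\pi:L^2(B)\to L^2(B),\qquad A_\pi h=\mathbf 1_B\int\pi(g)\,gh\,dg.$$
In the proofs, $\pi$ is the conditional law of the position of a cloud given its shape. The squared Hilbert–Schmidt norm of $A_\pi$ counts the features of $f$ that survive this uncertainty.

**Proposition 5.1.** *For $H\in L^2(B\times B)$, extended by zero,*
$$\Big(\int_G\Big|\int H(y,gy)\,dy\Big|^{D+1}dg\Big)^{1/(D+1)}\le C\|H\|_2.\tag{1}$$
*Consequently $\|A_\pi\|_{\mathrm{HS}}\le C\|\pi\|_{(D+1)/D}\le C\|\pi\|_2^{2/(D+1)}$.*

For $D=2$, the correspondence of Elekes and Sharir (2011) turns (1) into a classical X-ray transform estimate (Christ, 1984). Gressman (2021) gives a general theory of such $L^p$-improving bounds. We give a direct proof by induction on $D$. Spherical Fourier averages and integration over $G$ are borrowed from work on the Falconer problem (Mattila, 1987; Greenleaf et al., 2015).

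## 6 Conclusion

For independent points with a bounded density, invariance under rigid motions replaces smoothness, and the cost of learning the whole filtration is governed by $\kappa^{2N/(D+1)}$. The results require a full-dimensional density and a common coordinate frame within each group. The procedures are not designed to be computationally efficient. The sharp dependence on $N$ for ordinary diagrams remains open.

# Supplementary Material

Throughout, $\ell=\log M$, $G_Q=\{g:gQ\cap Q\neq\emptyset\}$ and $\mathrm{dist}(g,g')=\sup_{x\in Q}|gx-g'x|$. For $\epsilon\le1$, every subset of $G_B$ contains an $\epsilon$-net with at most $C\epsilon^{-\Gamma}$ elements.

## A Proof of Proposition 5.1

Write points of $\mathbb R^{2D}$ as $z=(x,v)$. Let $\mu$ be the measure $|x_D|^{-1}dx\,dv_1\cdots dv_{D-1}$ on the cone $\{x\cdot v=0\}$.

**Lemma A.1.** *If $D\ge2$ and $Z\subset\mathbb R^{2D}$ is a Borel set of finite measure, then $\int_Z\mu(Z-z)^{D/2}dz\le C|Z|^{(D+1)/2}$.*

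*Proof.* Let $E\subset Z$. The function $\chi(z')=\int_E\mathbf 1_Z(z+z')dz$ is bounded, continuous, integrable and nonnegative. Integrate it against a Gaussian approximate identity in the variable $x\cdot v$. Fatou's lemma and Fourier inversion give
$$\int_E\mu(Z-z)\,dz=\int\chi\,d\mu\le\frac1{2\pi}\int_{\mathbb R}\Big|\int_E\int_Ze^{i\tau(x'-x)\cdot(v'-v)}dz'dz\Big|\,d\tau.$$
Up to unimodular factors depending on $z$ or $z'$ alone, the kernel is that of a Fourier transform on $\mathbb R^{2D}$. By Plancherel's theorem, the integrand is at most
$$\min\{|E||Z|,\ (2\pi/|\tau|)^D(|E||Z|)^{1/2}\}.$$
Since $D\geq 2$, its integral is at most $C(|E||Z|)^{1-1/(2D)}$.

Taking $E=\{z\in Z:\mu(Z-z)>t\}$ gives
$$|E|\le|Z|\min\{1,\ C(|Z|^{1-1/D}/t)^{2D}\}.$$
Integrating against $t^{D/2-1}dt$ proves the lemma. ∎

**Lemma A.2.** *Let $D\ge1$ and let $Z\subset[-1,1]^D\times\mathbb R^D$ be Borel. For a skew-symmetric matrix $\Omega$ and $t\in\mathbb R^D$, put $u_Z(\Omega,t)=|\{x:(x,\Omega x+t)\in Z\}|$. Then*
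$$\iint u_Z^{D+1/2}\,d\Omega\,dt\le C|Z|^{(D+1)/2}.$$

*Proof.* We may assume $|Z|<\infty$. For $D=1$ we have $\Omega=0$, $u_Z\le2$ and $\int u_Z\,dt=|Z|$.

Let $D\ge2$ and $s=D-\frac12$. Expand one factor of $u_Z$ and substitute $v_0=\Omega x_0+t$. The left side becomes
$$\int_Z\int\big|\{x:(x,\Omega x)\in Z-z_0\}\big|^s\,d\Omega\,dz_0.\tag{2}$$
Split the inner set according to the largest coordinate of $x$ in absolute value. By symmetry it suffices to treat the part where this is $x_D$. There $x=r(y,1)$ with $|r|\le2$ and $y\in[-1,1]^{D-1}$, and $dx=|r|^{D-1}dr\,dy$.

Let $\Omega'$ be the upper left $(D-1)\times(D-1)$ block of $\Omega$, and let $(t',0)$ be its last column. Then $\Omega(y,1)=(v,-v\cdot y)$ with $v=\Omega'y+t'$. Define
$$Z_r=\{(y,v)\in[-1,1]^{D-1}\times\mathbb R^{D-1}:\ (r(y,1),\,r(v,-v\cdot y))\in Z-z_0\}.$$
The part under consideration has measure $\int_{-2}^2|r|^{D-1}u_{Z_r}(\Omega',t')\,dr$. In these coordinates $d\mu=|r|^{2D-3}dr\,dy\,dv$.

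Put $a=D/(2D-1)<1$, and note that $D-1-a(2D-3)=1/(2D-1)>0$. By Minkowski's inequality, the induction hypothesis and Hölder's inequality, the $L^s(d\Omega)$ norm of this part is at most
$$C\int_{-2}^2|r|^{D-1}|Z_r|^a\,dr\le C\Big(\int_{-2}^2|r|^{2D-3}|Z_r|\,dr\Big)^a\le C\mu(Z-z_0)^a.$$
Since $as=D/2$, Lemma A.1 gives the required bound on (2). ∎

*Proof of Proposition 5.1.* Consider the operator $H\mapsto\int_{[-1,1]^D}H(x,\Omega x+t)\,dx$. Lemma A.2 says that it maps the Lorentz space $L^{(2D+1)/(D+1),1}$ to $L^{D+1/2}$. It also maps $L^\infty$ to $L^\infty$. By real interpolation (Bergh and Löfström, 1976, Theorem 5.3.1), it maps $L^2$ to $L^{D+1,2}\subset L^{D+1}$. After rescaling, the same holds with any fixed cube in place of $[-1,1]^D$.

Parametrize the motions whose linear part is near the identity by
$$gy=(I-\Omega)^{-1}((I+\Omega)y+t),\qquad\|\Omega\|<1.$$
Haar measure has a bounded density in these coordinates, and $gy-y=\Omega(y+gy)+t$. The substitution $x=y+gy$ has Jacobian $2^D/\det(I-\Omega)$, which is bounded above and below. Hence
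$$\int|H(y,gy)|\,dy\le C\int\tilde H(x,\Omega x+t)\,dx,\qquad\tilde H(x,v)=\big|H\big(\tfrac{x-v}2,\tfrac{x+v}2\big)\big|.$$
This proves (1) on the chart. Finitely many left translates of the chart by elements $R_i\in O(D)$ cover $G$. On each of them, apply the same bound to $H(y,R_iz)$.

Finally, if $H(y,z)=\sum_ih_i(y)\psi_i(z)$, then
$$\sum_i\langle\psi_i,A_\pi h_i\rangle=\int\pi(g)\int H(y,gy)\,dy\,dg.$$
The supremum over $\|H\|_2\le1$ is $\|A_\pi\|_{\mathrm{HS}}$. Hölder's inequality and $\|\pi\|_1=1$ give the last claim. ∎

## B Auxiliary results

For $\psi\in L^2(B)$ and $0<\gamma\le1$, define
$$[\psi]_\gamma=\sup_\pi\ \|\pi\|_2^{-\gamma}\,\|A_\pi^*\psi\|_2,$$
where $\pi$ ranges over square-integrable probability densities on $G_B$.

**Lemma B.1.** *Let $f,f'$ be densities bounded by $\kappa$, each supported on some cube $gQ$ with $g\in G_Q$. Put $\Lambda_N=N^{\Gamma/2}\kappa^{N/2}$. Then*
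$$\mathrm{TV}(S_N(f),S_N(f'))\le CN\Lambda_N^\gamma\,[f-f']_\gamma.\tag{3}$$
*Moreover, for every bounded $G$-invariant function $\Phi$ of $N$ points,*
$$\Big|\int\Phi\,(f^{\otimes N}-f'^{\otimes N})\Big|\le CN\Lambda_N\|\Phi\|_{L^2(B^N)}[f-f']_1.\tag{4}$$

*Proof.* Put $\psi=f-f'$. Replacing one factor at a time writes the integral as a sum of $N$ terms
$$I=\iint\Phi(x,y)\psi(x)F(y)\,dx\,dy.$$
Here $y=(y_2,\dots,y_N)$, and $F$ is a product of $N-1$ factors equal to $f$ or $f'$.

Let $U$ be the product of the cubes supporting these factors, each dilated about its center by $1+1/N$. Then $|U|\le e^D$. Define the invariant functions
$$\nu(y)=\int\mathbf 1_U(gy)\,dg,\qquad\bar F(y)=\int F(gy)\,dg.$$
The motions that move each point of $B$ by at most $1/(2N)$ have measure at least $cN^{-\Gamma}$. Hence $\nu\ge cN^{-\Gamma}$ on every orbit that meets $\{F>0\}$.

Let $U'=U\cap\{\bar F>0\}$. If $H$ is integrable and vanishes where $F$ does, then Fubini's theorem and the substitution $y\mapsto g^{-1}y$ give
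$$\int_{U'}\frac1{\nu(y)}\int H(gy)\,dg\,dy=\int H.\tag{5}$$
For $y\in U'$, put $\pi_y(g)=F(gy)/\bar F(y)$, a probability density on $G_B$, and $h_y=\Phi(\cdot,y)\mathbf 1_B$. If $F(gy)\psi(x)\ne0$, then $|g^{-1}x|\le|y_2|+|x-gy_2|\le5\sqrt D$, so $\Phi(x,gy)=h_y(g^{-1}x)$. Thus (5) yields
$$I=\int_{U'}\langle\psi,A_{\pi_y}h_y\rangle\,\frac{\bar F(y)}{\nu(y)}\,dy.$$

Taking $H=F$ in (5) shows that $\bar F/\nu$ is a probability density on $U'$. Taking $H=F^2$ gives $\int_{U'}\|\pi_y\|_2^2\bar F^2/\nu\le\kappa^N$. By the Cauchy–Schwarz inequality, every $a\geq 0$ satisfies
$$\int_{U'}a(y)\|\pi_y\|_2\,\frac{\bar F}\nu\,dy\le C\Lambda_N\|a\|_{L^2(U)}.$$
The choice $a(y)=\|h_y\|_2$ gives (4). If $|\Phi|\le1$, then $\|h_y\|_2\le C$, and the choice $a=1$ with Jensen's inequality gives (3). ∎

We record two Fourier facts. Plancherel's theorem in the translation variable gives
$$\int_G\langle\psi,gh\rangle^2dg=(2\pi)^{-D}\int|\hat h(\xi)|^2\int|\hat\psi(|\xi|\omega)|^2\,d\omega\,d\xi.\tag{6}$$
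In particular, $[\psi]_1\le\|\psi\|_*$.

Next, let $\mathcal J(t)=\int\cos(t\omega_1)\,d\omega$. This function is 1-Lipschitz. Because $D\ge2$, the standard Bessel estimate gives $|\mathcal J(t)|\le\min\{1,Ct^{-1/2}\}$. Also,
$$\int|\hat\psi(r\omega)|^2d\omega=\iint\mathcal J(r|x-y|)\,d\psi(x)\,d\psi(y).\tag{7}$$

Let $\mathcal A_\Lambda=\{A_\pi:\|\pi\|_2\le\Lambda\}$.

**Lemma B.2.** *There is $C_1$ such that the following hold for large $M$ and $1\le\Lambda\le2M^{D+1}$.*

1. *For $M^{-1/2}\le\epsilon\le1$, the set $\mathcal A_\Lambda$ contains an $\epsilon$-net in operator norm of log-cardinality at most $C\epsilon^{-2}\ell^2$.*
2. *If $A\in\mathcal A_\Lambda$, $f\in\mathcal F$, and $g,g'\in G_Q$ satisfy $\mathrm{dist}(g,g')\le M^{-C_1}$, then $\|A^*(gf-g'f)\|_2\le C/M$.*

*Proof.* By (7) and Schur's test, $\int|\hat\psi(r\omega)|^2d\omega\le Cr^{-1/2}\|\psi\|_2^2$ for $\psi\in L^2(B)$. Let $\Pi$ be the Fourier projection onto $|\xi|\le K=M^{4(D+2)}$, and put $V_gh=\mathbf 1_B\,g\Pi h$. By (6),
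$$\Big\|A_\pi-\int\pi(g)V_g\,dg\Big\|\le C\Lambda K^{-1/4}\le C/M.$$
Each $V_g$ is a contraction on $L^2(B)$. Its kernel is $CK^{D+1}$-Lipschitz in both arguments and in $g$. This gives statement 2 with $C_1=4(D+1)(D+2)+1$.

Round $g$ to an $M^{-C_1}$-net of $G_B$, and compress $V_g$ to the functions that are constant on a partition of $B$ of mesh $M^{-C_1}$. This changes $V_g$ by at most $C/M$. So $A_\pi$ is within $C/M$ of the convex hull of a fixed set of at most $M^C$ matrices, each of order at most $M^C$ and norm at most 1.

We now use Maurey's sampling argument. By the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1), an average of $s$ i.i.d. such matrices differs from its mean by at most $C(\sqrt{\ell/s}+\ell/s)$ in expected norm. Every point of the convex hull is therefore within $\epsilon/4$ of an average of $s=\lceil C\epsilon^{-2}\ell\rceil$ of the matrices. There are at most $M^{Cs}$ such averages. Choose one member of $\mathcal A_\Lambda$ within $\epsilon/2$ of each, whenever one exists. ∎

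**Lemma B.3.** *There is $C_0$ such that, for every probability measure $P$ on $\mathbb R^D$, its empirical measure satisfies*
$$\mathbb E\|P_M-P\|_*\le\frac{C_0}{\sqrt M},\qquad\mathbb P\Big(\|P_M-P\|_*\ge\frac{C_0+t}{\sqrt M}\Big)\le e^{-t^2/2}\quad(t>0).$$

*Proof.* The argument follows Nolan and Pollard (1987). Let $\varepsilon_i$ be independent signs. Symmetrization and (7) give
$$\mathbb E\|P_M-P\|_*\le\frac2M\Big(M+\mathbb E\sup_r\sum_{i\ne j}\varepsilon_i\varepsilon_j\,\mathcal J(r|X_i-X_j|)\Big)^{1/2}.$$
Fix the $X_i$ and consider the curve $r\mapsto(\mathcal J(r|X_i-X_j|))_{i\ne j}$. All norms below are taken with respect to the uniform probability on pairs.

Setting $\mathcal J$ to zero beyond $C\epsilon^{-2}$ changes it by at most $\epsilon$ and leaves total variation at most $C\epsilon^{-2}$. The modified curve has $\ell^1$-length at most $C\epsilon^{-2}$. It is therefore covered by $C\epsilon^{-4}$ sets of $\ell^1$-diameter $\epsilon^2$, each of $\ell^2$-diameter at most $2\epsilon$. So the original curve has $\ell^2$-covering numbers at most $C\epsilon^{-4}$.

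The subexponential norm of a second-order Rademacher chaos is at most a constant times its $L^2$ norm. Dudley's entropy bound for subexponential increments now bounds the expected supremum by $CM$. The tail bound is McDiarmid's inequality, since one point changes the norm by at most $2/M$. ∎

## C Proofs of the upper bounds

By enlarging $C$, we may assume that $M$ is large.

We use the following property of the median of means (Lugosi and Mendelson, 2019, Theorem 2). From $M$ i.i.d. variables of variance $v^2$, split into $s\le M$ blocks, it estimates the mean within $Cv\sqrt{s/M}$ with probability at least $1-e^{-s/8}$.

Below, $\Lambda$ ranges over the powers of two in $[1,2M^{D+1}]$, and $m=\Lambda^{4/(D+1)}$. By Proposition 5.1,
$$\|A\|_{\mathrm{HS}}^2\le Cm\qquad(A\in\mathcal A_\Lambda).\tag{8}$$
Since $\|\pi\|_2\ge|G_B|^{-1/2}$, every $\pi$ with $\|\pi\|_2\le M^{D+1}$ has $A_\pi\in\mathcal A_\Lambda$ for some such $\Lambda\le C\|\pi\|_2$.

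### C.1 Upper bounds in Theorem 3.1

Estimators are selected from a fixed countable $L^2$-dense subset of $\mathcal F$, which makes them measurable.

*The parametric bound.* Let $\hat f$ minimize $\|\hat f-P_M\|_*$ to within $1/M$. Lemma B.3 gives $\mathbb E\|\hat f-f\|_*\le C/\sqrt M$. Then (3) with $\gamma=1$ gives the bound $C^N/\sqrt M$.

*The bound with the sharp exponent.* We chain robust mean estimates, as in Bartl and Mendelson (2025). Let
$$\mathcal H_\Lambda=\{Ah:\ A\in\mathcal A_\Lambda,\ \|h\|_2\le1\}.$$
By (8), each $A\in\mathcal A_\Lambda$ has at most $Cm\epsilon^{-2}$ singular values above $\epsilon/3$. A volume bound on their span, together with Lemma B.2, shows that $\mathcal H_\Lambda$ has an $\epsilon$-net in $L^2$ of log-cardinality at most $Cm\epsilon^{-2}\ell^2$, for $3M^{-1/2}\le\epsilon\le1$.

Let $s_j=\lceil C_2m4^j\ell^2\rceil$ with $C_2$ large. Let $J$ be the largest $j\ge1$ with $s_j\le M$, or $0$ if there is none. Then $J\le C\ell$ and $2^{-J}\le C\ell\sqrt{m/M}$.

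Take nets at the scales $2^{-j}$, with $\{0\}$ at $j=0$. A *link* of level $j$ is a difference, of norm at most $3\cdot2^{-j}$, of elements of the nets $j$ and $j-1$. Every element of $\mathcal H_\Lambda$ is within $2^{-J}$ of a sum of links of levels $1,\dots,J$.

For each $\Lambda$ and each link $u$ of level $j\le J$, estimate $\langle u,f\rangle$ by the median of means with $s_j$ blocks. The variance of $u(X_1)$ is at most $9\kappa4^{-j}$. By a union bound, with probability at least $1-1/M$ every error is at most $C_3\ell\sqrt{m/M}$.

Let $\hat f$ match all these estimates to within twice that tolerance, and let it be arbitrary if this is impossible. On the event above, summing over links gives
$$\sup_{A\in\mathcal A_\Lambda}\|A^*(\hat f-f)\|_2\le C\ell^2\sqrt{m/M}\qquad\text{for every }\Lambda.$$
When $\|\pi\|_2>M^{D+1}$, use instead $\|A_\pi^*(\hat f-f)\|_2\le2\sqrt\kappa$. Hence $[\hat f-f]_{2/(D+1)}\le C\ell^2/\sqrt M$. Since
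$$N\Lambda_N^{2/(D+1)}=N^{1+D/2}\sqrt{m_N}\le N^D\sqrt{m_N},$$
inequality (3) completes the proof. ∎

### C.2 Upper bound in Theorem 4.1

One half of the data selects test functions and the other half evaluates them, as in Kim and Ramdas (2024). Denote the two samples by $X_i$ and $Y_i$.

*The test.* Let $\mathcal G\subset G_Q$ be an $M^{-C_1}$-net with $|\mathcal G|\le M^C$. Put $s_j=\lceil C_24^j\ell^2\rceil$ with $C_2$ large, and let $J$ be the largest $j$ with $s_j\le M/2$. For each $\Lambda$, form links as above, now from the operator nets of Lemma B.2. A link $T$ of level $j$ satisfies $\|T\|\le3\cdot2^{-j}$ and $\|T\|_{\mathrm{HS}}^2\le Cm$. Denote its kernel by $T(x,y)$.

Split the first half of the pairs $(X_i,Y_i)$ into $\lceil\log_2(M|\mathcal G|)\rceil$ batches, each of size at least $cM/\ell$. For every $g\in\mathcal G$, every $\Lambda$, every link $T$ of level $j\le J$ and every batch, proceed as follows.

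1. Let $z\in L^2(B)$ be the batch average of $T(gX_i,\cdot)-T(Y_i,\cdot)$.
2. Put $u=Tz/\|z\|_2$, or $u=0$ if $z=0$.
3. Estimate $\langle u,gf-f'\rangle$ by the median of means of $u(gX_i)-u(Y_i)$ over the second half, with $s_j$ blocks.

Condition on the first half and take a union bound. With probability at least $1-1/M$, all estimation errors are at most $\tau=C_4\ell/\sqrt M$. **Reject if, for every $g\in\mathcal G$, some estimate exceeds $2\tau$.**

*Level.* If $f'=g_0f$, then $g_0\in G_Q$. For the nearest $g\in\mathcal G$, Lemma B.2 gives
$$|\langle u,gf-f'\rangle|\le\|T^*(gf-g_0f)\|_2\le C/M\le\tau.$$
So the Type I error is at most $1/M$.

*Power.* Suppose that $\mathrm{TV}(S_N(f),S_N(f'))\ge LN^D\ell^2m_N^{1/4}/\sqrt M$ for some $N$ and a large constant $L$. Fix $g\in\mathcal G$ and put $\psi=gf-f'$. Since $S_N(gf)=S_N(f)$, inequality (3) with $\gamma=1/(D+1)$ gives a density $\pi$ with
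$$\|A_\pi^*\psi\|_2\ge cL\ell^2\|\pi\|_2^{1/(D+1)}/\sqrt M.$$
The left side is at most $2\sqrt\kappa$, so $\|\pi\|_2\le M^{D+1}$. Decompose $A_\pi$ into $J\le C\ell$ links and a remainder of norm at most $C\ell/\sqrt M$. For one of these links $T$, the vector $\zeta=T^*\psi$ satisfies
$$\|\zeta\|_2\ge cL\ell\,m^{1/4}/\sqrt M.$$
For this link and any batch,
$$\mathbb Ez=\zeta,\qquad\operatorname{Var}\langle z,\zeta\rangle\le C\|\zeta\|_2^2\,\ell/M,\qquad\mathbb E\|z\|_2^2\le\|\zeta\|_2^2+Cm\ell/M.$$
By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
$$\langle u,\psi\rangle=\frac{\langle z,\zeta\rangle}{\|z\|_2}\ge c\min\Big\{\|\zeta\|_2,\ \|\zeta\|_2^2\sqrt{\frac M{m\ell}}\Big\}>3\tau.$$
The batches are independent. With probability at least $1-1/M$, every $g\in\mathcal G$ therefore has a successful batch. The Type II error is at most $2/M$. ∎

## D Proofs of the lower bounds

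### D.1 Lower bounds in Theorems 3.1 and 4.1

First let $N$ be below a fixed constant $N_0$. Under $f_t=1+t(|x|^2-D/12)$, the mean of $|X_1-X_2|^2$ is affine in $t$ with nonzero slope. Hence $\mathrm{TV}(S_N(f_t),S_N(f_0))\ge ct$. The two-point method with $t=c/\sqrt M$ gives both bounds.

Now let $N\ge N_0$, with $N_0$ large. We construct a set into which a typical cloud fits in essentially only one position.

**Step 1: a random set.** Divide $Q$ into $K_0^D$ coarse cubes, with $K_0$ even. Divide each of them into $L^D$ fine cubes, where $L=\lceil400D\kappa\rceil N^2$, and put $K=LK_0$. Choose
$$q\in\Big[\frac{1+1/N}\kappa,\frac{1+2/N}\kappa\Big]$$
such that $qL^D$ is an integer. In each coarse cube, independently select $qL^D$ fine cubes uniformly at random. Let $\Sigma$ be the union of the selected closed cubes, and let $f_\Sigma=\mathbf 1_\Sigma/q$. Extend the fine grid to $\mathbb R^D$. Any $j$ distinct fine cubes are all selected with probability at most $q^j$.

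Call $x\in\Sigma^N$ *movable* if $gx\in\Sigma^N$ for some $g$ with $\mathrm{dist}(g,\mathrm{id})\ge N/K$. We claim that
$$\mathbb E_\Sigma\,f_\Sigma^{\otimes N}(\text{movable})\le C(NK)^\Gamma\kappa^{-N}.\tag{9}$$

Take a $1/(NK)$-net of $\{g\in G_Q:\mathrm{dist}(g,\mathrm{id})\ge N/K\}$ and fix $g$ in it. Let $x_1,\dots,x_N$ be independent and uniform on $Q$. Call the index $i$ *fresh* if both of the following hold:

- The point $gx_i$ is farther than $1/(NK)$ from the boundaries of the fine cubes.
- The fine cubes of $x_i$ and $gx_i$ differ from each other and from those of $x_j,gx_j$ for all $j<i$.

An affine function with supremum norm $s$ on $Q$ is at most $r$ in absolute value on a subset of $Q$ of measure at most $Cr/s$. Applied to a coordinate of $gx-x$, this shows that $x_i$ and $gx_i$ share a cube with probability at most $C/N$. Given the earlier points, $i$ therefore fails to be fresh with probability at most $C/N+4N/K^D\le C/N$.

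If all $x_i$ lie in $\Sigma$ and all $gx_i$ lie within $1/(NK)$ of $\Sigma$, then each fresh index forces two new cubes to be selected. This event has probability at most $(q^2+C/N)^N\le Cq^{2N}$. Sum over the net, multiply by the density $q^{-N}$, and use $q^N\le e^2\kappa^{-N}$. This proves (9).

Let $K_0$ be the largest even integer for which the right side of (9) is at most $1/(200N)$. Then
$$K_0^D\ge cN^{-4D}m_N.\tag{10}$$
Fix a set $\Sigma$ with $f_\Sigma^{\otimes N}(\text{movable})\le1/(200N)$. Call $x$ *bad* if it is movable, or if $x_1$ is within $N/K$ of the boundary of a coarse cube. By the choice of $L$, we have $f_\Sigma^{\otimes N}(\text{bad})\le1/(100N)$.

**Step 2: perturbations.** We use Ingster's perturbation scheme. Group the coarse cubes into pairs. Let $\theta$ be either zero, or a function equal to $+1$ on one cube of each pair and $-1$ on the other. For $a\le1/N$, the density $f_\theta=(1+a\theta)f_\Sigma$ belongs to $\mathcal F$.

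Given $\theta,\theta'$, let $W$ be the union of the closed coarse cubes on which $\theta>\theta'$. Consider the invariant function
$$\Phi(x)=\mathbf 1\{\text{there is }g\text{ with }gx\in\Sigma^N\text{ and }gx_1\in W\}.$$
For $x\in\Sigma^N$, it equals $\mathbf 1_W(x_1)$ unless $x$ is bad. Also $|f_\theta^{\otimes N}-f_{\theta'}^{\otimes N}|\le2eNa\,f_\Sigma^{\otimes N}$, and $f_\Sigma$ gives each coarse cube its Lebesgue measure. Since $2e/100<1/16$,
$$\mathrm{TV}(S_N(f_\theta),S_N(f_{\theta'}))\ge a\Big(\frac12\|\theta-\theta'\|_1-\frac1{16}\Big).\tag{11}$$

**Step 3: estimation.** The Varshamov–Gilbert bound gives at least $2^{K_0^D/16}$ sign patterns, any two of which differ on at least one eighth of the pairs. By (11), their laws are $a/16$-separated. Moreover $\mathrm{KL}(f_\theta^{\otimes M},f_\Sigma^{\otimes M})\le Ma^2$. Fano's inequality with $a=\min\{1/N,\ c\sqrt{K_0^D/M}\}$ gives $R^\dagger\ge ca$. Now use (10).

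**Step 4: testing.** Compare the null pair $(f_\Sigma,f_\Sigma)$ with $(f_\Sigma,f_\theta)$ for a uniformly random sign pattern $\theta$. By (11), the separation is at least $7a/16$. With $\theta'$ an independent copy, the likelihood ratio of the mixture has second moment
$$\mathbb E\Big(1+a^2\int\theta\theta'\Big)^M\le\exp(M^2a^4/K_0^D).$$
Take $a=\min\{1/N,\ cK_0^{D/4}/\sqrt M\}$ with $c$ small. The total variation between the null and the mixture is then below $1-\alpha-\beta$. So $\rho^\dagger\ge7a/16$, and (10) completes the proof. ∎

### D.2 Proof of Theorem 4.2

Convergence to zero follows from the upper bounds. For the converse, let $s=1$ for estimation and $s=2$ for testing, so that $N\ge(1+\varepsilon)s\frac{D+1}2\log_\kappa M$.

Divide $Q$ into $K^D$ cubes, where $K=\lceil(N^3M^s)^{1/D}\rceil$. Let $\Sigma$ be a uniformly random union of $\lceil K^D/\kappa\rceil$ of them. Put $q=|\Sigma|$ and $f_\Sigma=\mathbf 1_\Sigma/q\in\mathcal F$. For $s=1$, let $O$ be the union of the cubes hit by the sample. For $s=2$, let $O=\emptyset$.

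Let $\mathcal E$ be the set of distance matrices of configurations in $\Sigma\setminus O$ whose points are more than $\sqrt D/K$ apart and more than $1/(N^2K)$ from the cube boundaries. Then
$$S_N(f_\Sigma)(\mathcal E)\ge1-C\Big(\frac{NM+N^2}{K^D}+\frac1N\Big)\ge1-\frac CN.$$
A fixed configuration in $Q^N$ has its matrix in $\mathcal E$ only if some member of a $1/(N^2K)$-net of $G_Q$ sends it into $N$ distinct cubes of $\Sigma\setminus O$. When $s=1$, the conditional law of $\Sigma$ given the sample is uniform among the admissible sets containing $O$. So this event has probability, conditional on the sample if $s=1$, at most
$$C(N^2K)^\Gamma q^N\le CN^CM^{s(D+1)/2}\kappa^{-N}\longrightarrow0.$$

For $s=1$, it follows that $\mathbb E\,\hat S(\mathcal E)\to0$ uniformly over estimators $\hat S$. Hence $R^\dagger\to1$.

For $s=2$, it follows that $\mathrm{TV}(S_N(f_\Sigma),S_N(\mathbf 1_Q))\to1$ in probability. The mixture $\mathbb Ef_\Sigma^{\otimes M}$ and the uniform law both have constant density on the event that no two sample points share a cube. Under both, this event has probability at least $1-CM^2/K^D\to1$. Their total variation distance therefore tends to zero, and $\rho^\dagger\to1$. ∎

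## E Proof of Theorem 4.4

**Lemma E.1.** *For either filtration and $k\ge1$, the integral of the degree-$k$ diagram over $B^N$, with respect to Lebesgue measure, has a density bounded by $C^N/(d-b)$.*

*Proof.* Let $\phi$ be a convex function on $B^j$ with $\phi(v_0)\le b$ at some point $v_0$, and put $V(r)=|\{\phi\le r\}|$. Contracting sublevel sets toward $v_0$ shows that $V(r)/(r-b)^{jD}$ is nonincreasing for $r>b$. Hence $V$ is locally Lipschitz there, and
$$V'(r)\le jD\,V(r)/(r-b).\tag{12}$$

The filtration value $\phi_\sigma$ of a simplex $\sigma$ is a convex function of its vertices. Each diagram point equals $(\phi_\sigma,\phi_\tau)$ for its own pair of a $k$-simplex $\sigma$ and a $(k+1)$-simplex $\tau$. There are at most $4^N$ pairs, so it suffices to treat one.

Since $k\ge1$, we have $|\{\phi_\sigma\le r\}|\le C^Nr$. By (12) with $v_0=0$ and $b=0$, the value $\phi_\sigma$ has density at most $C^N$. Now fix the vertices of $\sigma$ and put $b=\phi_\sigma$. Placing all other points on one vertex of $\sigma$ makes $\phi_\tau\le b$. By (12), $\phi_\tau$ has density at most $C^N/(d-b)$ on $d>b$. ∎

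*Proof of Theorem 4.4.* For a bounded function $\varphi$, let $\Phi$ be the sum of $w\varphi$ over the diagram of $N$ points. The diagram has at most $2^N$ points. The Cauchy–Schwarz inequality and Lemma E.1 give $\|\Phi\|_{L^2(B^N)}\le C^N\|\varphi\|_2$. By (4) and duality, the intensities of clouds of size $N$ satisfy
$$\|wp_f\|_2\le C^N,\qquad\|w(p_f-p_{f'})\|_2\le C^N\|f-f'\|_*.$$
By (3), the second bound also holds for total variation. The Poisson weights and their derivatives in $\lambda$ are summable against $C^N$. In all cases, therefore,
$$\delta(\eta,\eta')\le C\big(\|f-f'\|_*+|\lambda-\lambda'|\big),\tag{13}$$
without the last term in the binomial model.

*Level.* Given $M$, the pooled points are i.i.d. By Lemma B.3 and Chebyshev's inequality, each confidence set misses its true parameter with probability at most $\alpha/2$. If both contain it, a true null is not rejected.

*Power.* For large $n$, the same two inequalities show that, with probability at least $1-\beta$, both groups have $M\ge cn$ and every member of each confidence set is within $C/\sqrt n$ of its true parameter in $\|\cdot\|_*+|\cdot|$. By (13) and the triangle inequality, the test then rejects whenever $\delta(\eta,\eta')\ge C/\sqrt n$. Since $\delta$ is bounded, enlarging $C$ covers small $n$.

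*Optimality.* Take two parameters with $\delta>0$, and interpolate $f$ or $\lambda f$ linearly to get a path $\eta_t$, $0\le t\le1$. The probability of some diagram event, or some functional $\langle\varphi,wp_{\eta_t}\rangle$, is a nonconstant analytic function of $t$. Its derivative is nonzero at some interior point $t_0$. Near $t_0$, we have $\delta(\eta_t,\eta_{t_0})\ge c|t-t_0|$, while the Kullback–Leibler divergence per cloud is $O((t-t_0)^2)$. The two-point method completes the proof. ∎
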